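# Approximate Exchangeability and the Regret of Sequential Normalized Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider prediction of individual sequences under logarithmic loss against i.i.d. experts, assuming that every sequence has positive maximal likelihood. Hedayati and Bartlett showed that sequential normalized maximum likelihood (SNML) is minimax optimal exactly when it is exchangeable. We ask whether this is stable. Suppose that reordering a sequence of length $2n$ changes its SNML log probability by at most $\varepsilon$. If the minimax regret $R$ at horizon $n$ is finite, we show that the regret of SNML at that horizon is at most $R+\sqrt{2\varepsilon R}+2\varepsilon$. The square-root term is necessary up to a constant factor, even for finitely many experts on a finite alphabet. We also treat full exponential families with Lebesgue densities and open natural parameter space. There, if SNML is defined and the largest effect of reordering over all lengths is finite, this effect equals the projective distance between SNML and Bayesian prediction with Jeffreys prior.

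## 1 Introduction

In online prediction under logarithmic loss, a forecaster who has seen $x^{t-1}=(x_1,\dots,x_{t-1})$ announces a density for the next outcome with respect to a $\sigma$-finite measure $\lambda$ on $\mathcal X$. It pays the negative logarithm of that density at $x_t$. Its regret is its total loss minus that of the best expert in a class $\{p_\theta:\theta\in\Theta\}$. Our experts are i.i.d., and $\Theta$ is an arbitrary set. We identify a strategy with the joint densities that it defines, and we measure its dependence on the order of the data as follows.

**Definition 1 (Order Defect)** *The order defect of a strategy $q$ at length $N$ is*
$$\sup_{x^N,\,\sigma}\ \log\frac{q(x_1,\dots,x_N)}{q(x_{\sigma(1)},\dots,x_{\sigma(N)})},$$
*where $\sigma$ ranges over all permutations.*

Normalized maximum likelihood (NML) is minimax optimal [Shtarkov, 1987], but it depends on the horizon. SNML avoids this by treating each round as the last [Takimoto and Warmuth, 2000, Rissanen and Roos, 2007]. For exponential families, under suitable conditions, Kotłowski and Grünwald [2011] proved that SNML is optimal up to a constant and related it to Jeffreys prior.

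Hedayati and Bartlett [2012] proved that SNML is optimal at all horizons if and only if its order defect vanishes at all lengths. For exponential families, it then coincides with the Jeffreys strategy. They later extended this conclusion to other regular models [Hedayati and Bartlett, 2017]. The condition is very restrictive. Among one-dimensional exponential families, it holds only for the Gaussian, gamma and Tweedie $3/2$ families [Bartlett et al., 2013].

These characterizations concern zero defect. We ask whether a nearly exchangeable SNML strategy must be nearly optimal and nearly Bayesian. The proof of Hedayati and Bartlett turns one sequence into another by replacing the last outcome and swapping it into place. With defect $\varepsilon$ at length $N$, it shows that two regrets at horizon $N$ differ by at most $(N-1)\varepsilon$, a bound that grows linearly with the horizon.

Our first result is that the same quantity bounds the *sum* of these differences over all horizons up to $N$ (Theorem 3.1). For classes with finite minimax regret, this gives a stability bound with no explicit dependence on the horizon, the alphabet or the dimension (Theorem 3.2). In particular, SNML attains the minimax rate if and only if its defect grows at most at that rate. Theorem 3.3 shows that the order of the bound is optimal, although we do not determine the best constant. Finally, for regular exponential families with Lebesgue densities and bounded defect, Theorem 3.4 shows that the Jeffreys strategy is a nearest exchangeable strategy to SNML, at a distance exactly equal to the defect.

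## 2 Definitions and Notations

Some classes require conditioning on an initial sequence $s$. We fix $s$, which may be empty, and number the outcomes from the end of $s$. Write
$$M(x^n)=\frac{\sup_\theta p_\theta(s\,x^n)}{\sup_\theta p_\theta(s)},\qquad z(x^n)=\log\frac{\int M(x^ny)\,d\lambda(y)}{M(x^n)}.$$
**Throughout, we assume that $M$ is measurable, positive and finite, and that $z$ is finite, on all finite sequences.** Both functions are symmetric in their arguments. Also $z\ge0$, because the integral of a supremum is at least the supremum of the integrals.

**Definition 2 (SNML)** *The SNML strategy $p$ and its regret $r_n$ are given by*
$$p(x^n)=M(x^n)e^{-r_n(x)},\qquad r_n(x)=\sum_{t=0}^{n-1}z(x^t).\tag{1}$$
*We write $\varepsilon_N$ for the order defect of $p$ at length $N$, and $\varepsilon_\infty=\sup_N\varepsilon_N$.*

For nonempty $s$, this regret differs from the conditional regret of Hedayati and Bartlett by the constant $\log\sup_\theta p_\theta(s)$. By (1), $r_n(x)$ is nonnegative, nondecreasing in $n$, and independent of $x_n$.

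Since $M$ is symmetric, $\varepsilon_N$ is also the largest change in $r_N$ that a permutation can cause. Appending the same outcome to two orderings of a sequence increases their regrets equally, so $\varepsilon_N$ is nondecreasing.

**Definition 3 (NML)** *The minimax regret at horizon $n$ is $R_n=\log\int M\,d\lambda^n$. When it is finite, it is attained by $p^{(n)}_{nml}(x^n)=M(x^n)e^{-R_n}$.*

Thus $r_n-R_n=\log(p^{(n)}_{nml}/p)$. If $Y$ is generated by SNML, then
$$\mathbb E\,r_n(Y)\le\log\mathbb E\,e^{r_n(Y)}=R_n.\tag{2}$$

**Definition 4 (Projective Distance)** *The projective (Hilbert) distance between SNML and a positive strategy $q$ is*
$$\Delta(q)=\sup_{x,x'}\left(\log\frac{p(x)}{q(x)}-\log\frac{p(x')}{q(x')}\right),$$
*where $x,x'$ range over all finite sequences, including the empty one.*

Taking one sequence to be empty shows that $|\log(p/q)|\le\Delta(q)$ everywhere. Taking $x'$ to be a permutation of $x$ shows that
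$$\Delta(q)\ge\varepsilon_\infty\quad\text{for every exchangeable }q.\tag{3}$$

## 3 Main Results

We first show that a nearly exchangeable SNML strategy nearly equalizes the regret of all sequences, on average over horizons.

**Theorem 3.1** *For every initial sequence, every $N\geq1$ and all $x,y\in\mathcal X^N$,*
$$\sum_{n=1}^N|r_n(x)-r_n(y)|\le(N-1)\,\varepsilon_N.\tag{4}$$

**Proof** For $i+j\le N$, consider all interleavings of $x^i$ and $y^j$. Let $I(i,j)$ be the smallest interval that contains their regrets at time $i+j$. The interleavings are permutations of one another, so $|I(i,j)|\le\varepsilon_N$. The intervals $I(i,0)$ and $I(0,j)$ are points. Hence the total width
$$W_n=\sum_{i+j=n}|I(i,j)|$$
satisfies $W_1=0$ and $W_N\le(N-1)\varepsilon_N$.

Fix $2\le n\le N$. For $0\le i\le n-1$, define the translated interval
$$J_i=I(i,n-1-i)+z(x^iy^{n-1-i}),$$
and let $c_i$ be its midpoint. By (1) and the symmetry of $z$, this is the smallest interval containing $r_n$ of every sequence that begins with an interleaving of $x^i$ and $y^{n-1-i}$. In particular, $J_0=\{r_n(y)\}$ and $J_{n-1}=\{r_n(x)\}$.

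For $1\le i\le n-1$, an interleaving of $x^i$ and $y^{n-i}$ ends with either $x_i$ or $y_{n-i}$. So $I(i,n-i)$ is the convex hull of $J_{i-1}\cup J_i$, and
$$|I(i,n-i)|\ge\frac{|J_{i-1}|+|J_i|}{2}+|c_i-c_{i-1}|.$$
Summing over $i$ and using $|J_0|=|J_{n-1}|=0$ gives
$$W_n\ge W_{n-1}+|r_n(x)-r_n(y)|.$$
Summing over $n$ proves (4), since $r_1$ is constant. ∎

To pass from an average over horizons to one horizon, we use the fact that regret never decreases. An excess over $R_n$ therefore persists until the minimax regret catches up.

**Theorem 3.2**

*(a) For every initial sequence, every $N$ with $\varepsilon_N<\infty$, and every $x$,*
$$\sum_{n=1}^N\big(r_n(x)-R_n\big)_+\le(N-1)\,\varepsilon_N.$$

*(b) If the initial sequence is empty and $\varepsilon_{2n}<\infty$, then for every $x$,*
$$-2\sqrt{\varepsilon_nR_n}\ \le\ r_n(x)-R_n\ \le\ \sqrt{2\varepsilon_{2n}R_n}+2\varepsilon_{2n}.$$

*(c) If the initial sequence is empty, then*
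$$\max\{R_n,\varepsilon_n\}\le\sup_xr_n(x)\le\tfrac32R_n+2\varepsilon_{2n}.$$
*Moreover, $\sup_xr_n(x)=O(R_n)$ if and only if $\varepsilon_n=O(R_n)$, and $\sup_x|r_n(x)-R_n|=o(R_n)$ if and only if $\varepsilon_n=o(R_n)$.*

**Proof** For (a), average (4) over $y$ drawn from SNML, and apply Jensen's inequality and (2).

Now let $s$ be empty, so that $R_1=z(\emptyset)$ is finite. We claim that $R_t/t$ is nonincreasing. If $x_{-i}$ denotes $x^{t+1}$ with its $i$th outcome deleted, then
$$M(x^{t+1})\le\prod_{i=1}^{t+1}M(x_{-i})^{1/t}.$$
The Loomis–Whitney inequality [see Finner, 1992] states that, for nonnegative $g_1,\dots,g_{t+1}$,
$$\int\prod_ig_i(x_{-i})^{1/t}\,d\lambda^{t+1}\le\prod_i\Big(\int g_i\,d\lambda^t\Big)^{1/t}.$$
It gives $R_{t+1}\le\frac{t+1}{t}R_t$, as claimed.

Write $R=R_n$ and $\varepsilon=\varepsilon_{2n}$, which we may assume is finite. For $1\le L\le n+1$, part (a) with $N=n+L-1$ gives
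$$L\,r_n(x)\le\sum_{t=n}^Nr_t(x)\le\sum_{t=n}^N\frac{tR}{n}+(n+L)\varepsilon.$$
Therefore
$$r_n(x)-R\le\frac{(L-1)R}{2n}+\frac{n\varepsilon}{L}+\varepsilon.\tag{5}$$
The choice $L=n$ bounds the right side by $R/2+2\varepsilon$. This proves the upper bound in (c), and the upper bound in (b) when $2\varepsilon>R$. When $0<2\varepsilon\le R$, the choice $L=\lceil n\sqrt{2\varepsilon/R}\rceil$ bounds it by $\sqrt{2\varepsilon R}+\varepsilon$. When $\varepsilon=0$, take $L=1$.

For the lower bound in (b), suppose that $D=R-r_n(x)>0$. Then $D\le R$. Put $k=\lfloor nD/(2R)\rfloor$. By (2), some sequence $y$ satisfies
$$r_{n-k}(y)\ge R_{n-k}\ge\frac{n-k}{n}R\ge R-\frac D2.$$
Hence $r_t(y)-r_t(x)\ge D/2$ for $n-k\le t\le n$. Now (4) gives
$$\frac{nD^2}{4R}\le\frac{(k+1)D}{2}\le n\varepsilon_n,$$
which is the required bound.

The lower bound in (c) follows from (2) and $r_n\ge0$. The two equivalences follow from the bounds just proved, together with $R_{2n}\le2R_n$ and $\varepsilon_n\le2\sup_x|r_n(x)-R_n|$. ∎

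Part (a) might suggest that the excess regret at each horizon is at most a constant multiple of the defect. The next theorem rules this out, even when the defect is measured at any fixed multiple of the horizon.

**Theorem 3.3** *Let $C\ge2$ be an integer, let $\varepsilon>0$, and let $R\ge54C^2\varepsilon$. For every sufficiently large $n$, there is a finite class of strictly positive distributions on a finite alphabet such that, with empty initial sequence,*
$$R_n\le R,\qquad\varepsilon_{Cn}\le\varepsilon,\qquad\max_xr_n(x)\ge R_n+\frac{\sqrt{\varepsilon R}}{25C}.$$

**Proof** Given in the appendix.

We turn to Bayesian prediction. Let
$$p_\theta(x)=h(x)\exp\big(x^\top\theta-A(\theta)\big)$$
be Lebesgue densities on $\mathcal X=\{h>0\}\subseteq\mathbb R^d$. We call the family *regular* if its parameter set is $\Theta=\{A<\infty\}$ and this set is nonempty and open. The unnormalized Jeffreys posterior after $s$ is
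$$\pi(d\theta)=w(\theta)\sqrt{\det\nabla^2A(\theta)}\,d\theta,\qquad w(\theta)=\frac{p_\theta(s)}{\sup_{\theta'}p_{\theta'}(s)}.$$
When $\pi$ is finite, the Jeffreys strategy is $p_J(x)=\int p_\theta(x)\,\pi(d\theta)/\pi(\Theta)$.

**Theorem 3.4** *Suppose that the experts form a regular exponential family of Lebesgue densities and that $\varepsilon_\infty<\infty$. Then:*

*(a) The measure $\pi$ is finite, and*
$$\Delta(p_J)=\varepsilon_\infty=\min\{\Delta(q):q\text{ exchangeable}\}.$$
*In particular, the losses of SNML and the Jeffreys strategy differ by at most $\varepsilon_\infty$ on every sequence of every length.*

*(b) The excess regret of SNML satisfies*
$$\limsup_{n\to\infty}\Big(\sup_xr_n(x)-R_n\Big)\le\varepsilon_\infty+\sqrt{d\,\varepsilon_\infty}.$$

**Proof** Given in the appendix.

No restriction to a compact set of parameters or outcomes is needed. The case $\varepsilon_\infty=0$ of part (a) is the theorem of Hedayati and Bartlett [2012] that an exchangeable SNML strategy is the Jeffreys strategy.

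## 4 Examples

**Bernoulli Distribution** Hedayati and Bartlett [2012] exhibited two orderings of a short binary sequence with slightly different SNML probabilities. Here we find how this discrepancy grows. Take $s$ empty, and let $g(k)=(k+1)^{k+1}/k^k$, with $g(0)=1$. After $t$ outcomes containing $k$ ones,
$$e^z=\frac{g(k)+g(t-k)}{g(t)}.$$
We have $g(k)=e\,(k+\tfrac12)+O(1/k)$. Also, $g$ is concave, since
$$\frac{g''(k)}{g(k)}=\log^2\Big(1+\frac1k\Big)-\frac1{k(k+1)}\le0.$$
So $z$ is smallest on constant sequences, where it equals $1/(et)+O(t^{-2})$, and largest on balanced sequences, where it equals $1/(2t)+O(t^{-2})$. Summing the difference bounds $\varepsilon_n$ from above. Comparing $0^k1^k$ with $(01)^k$ gives a matching lower bound, so
$$\varepsilon_n=\Big(\frac12-\frac1e\Big)\log n+O(1).$$
With the initial sequence $s=10$, the same argument gives the coefficient $3/2-4/e\approx0.028$.

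For empty $s$, both $R_n$ and $\sup_xr_n(x)$ equal $\frac12\log n+O(1)$ [see Takimoto and Warmuth, 2000, Grünwald, 2007]. Thus bounded defect is not necessary for bounded excess regret. The first equivalence in Theorem 3.2(c) concerns rates, and its additive analogue is false.

**Asymmetric Laplace Distribution** Let $p_\theta(x)=\frac12(1-\theta^2)e^{\theta x-|x|}$ with $|\theta|<1$. This is not one of the three exchangeable families of Bartlett et al. [2013]. We show that $\varepsilon_\infty=O(1/m)$ for every initial sequence of length $m\ge9$.

Under the current maximum likelihood estimate, the standardized next outcome has the law of $U=a\xi_1-b\xi_2$. Here $a^2+b^2=1$, and the $\xi_i$ are independent centered standard exponential variables. Let $\kappa^*$ be the convex conjugate of the cumulant generating function of $U$. After $t-1$ outcomes, including $s$, the definition of $z$ becomes
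$$e^z=\mathbb E\exp\big(t\kappa^*(U/t)\big).$$
Maximizing separately for the two summands of $U$ gives
$$t\kappa^*(U/t)\le\sum_{i=1}^2\big(\xi_i-t\log(1+\xi_i/t)\big).$$
For $t\ge10$, the integrand times the density of $(\xi_1,\xi_2)$ is therefore at most $\prod_i(1+\xi_i/10)^{-10}$. The region $\max_i|\xi_i|>t^{1/4}$ contributes $O(t^{-2})$. On its complement, the integrand equals
$$1+\frac{U^2}{2t}+O\Big(\frac{|U|^3+U^4}{t^2}\Big),$$
uniformly in $a$ and $b$. Hence $z=1/(2t)+O(t^{-2})$ uniformly over histories, and summation gives $\varepsilon_\infty=O(1/m)$. By Theorem 3.4, SNML and the Jeffreys strategy agree within a factor $1+O(1/m)$ on all continuations, however long.

## Appendix

### Proof of Theorem 3.3

We construct a function $\varphi$ of the letter counts, show that it is a maximum of linear functions, and turn those functions into experts. The idea is that each rare letter seen exactly once adds a brief increase in regret around time $n$. Many letters contribute to this increase, but few can arrive while it lasts, so their order has little effect.

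**Step 1: the function $\varphi$.** Put $N=Cn$, fix an integer $1\le L\le n/2$, and let
$$\tau(t)=(L-|t-n|)_+.$$
Take $n$ *rare* letters and, for now, countably many *common* letters. A count vector $x=(v,c)$ has rare part $v$, common part $c$ and total count $|x|\le N$. Let $\nu(v)$ be the number of entries of $v$ equal to one. Define the homogeneous function
$$H(x)=16N\Big(\sum_ax_a\log\frac{x_a}{|x|}+(2+\log N)|x|\Big).$$

For integers $b,i\ge0$, let $\psi_b(i)=i(i-1)-|i-b|$. Interpolate linearly on $[1,\infty)$. On $[0,1]$, put $\psi_b=\psi_b(0)+(\psi_b(1)-\psi_b(0))\chi$, where
$$\chi(y)=\begin{cases}0,&0\le y\le\frac12,\\ 8(y-\frac12)^2,&\frac12\le y\le\frac34,\\ 1-8(1-y)^2,&\frac34\le y\le1.\end{cases}$$
The slopes of $\psi_b$ on $[1,\infty)$ are positive and nondecreasing. Also $|\psi_b(1)-\psi_b(0)|=1$, and $\chi$ is continuously differentiable with $\chi'(1)=0$ and $|\chi''|\le16$. Consequently, with $\psi_b'$ denoting the right derivative,
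$$\psi_b(y)+16y\log y\ \text{ is convex},\qquad-4\le\psi_b'(y)\le2y+4.\tag{6}$$

Write each nonzero $v$ as $jv_0$, where $j$ is the greatest common divisor of its entries, and let $k=|v_0|$. For a finitely supported nonnegative vector $y$ on the common letters, put
$$F_{v_0}(y)=\nu(v_0)\max_b\Big(\tau(k+|b|)+\sum_a\psi_{b_a}(y_a)\Big),\tag{7}$$
where $b$ ranges over common count vectors with $|b|\le N$. Since $\tau$ is $1$-Lipschitz, every common count vector $c$ satisfies
$$F_{v_0}(c)=\nu(v_0)\Big(\tau(k+|c|)+\sum_ac_a(c_a-1)\Big).\tag{8}$$
For a large constant $\Lambda$, to be chosen below, define
$$\begin{aligned}\varphi(0,c)&=H(0,c)+6N^2\|c\|_\infty,\\ \varphi(v,c)&=H(v,c)+jF_{v_0}(c/j)+\Lambda\|v\|_2\qquad(v\ne0).\end{aligned}$$

If $|x|=t<N$ and $a$ is a common letter absent from $x$, then
$$\varphi(x+e_a)-\varphi(x)=\zeta_t+\nu(v)\big(\tau(t+1)-\tau(t)\big),\tag{9}$$
where $\zeta_t$ depends only on $t$. Indeed, the increment of $H$ depends only on $t$, and the other terms behave as follows.

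- If $v=0$, the norm $\|c\|_\infty$ changes only at $t=0$.
- If $j=1$, equation (8) applies.
- If $j\ge2$, then $\nu(v)=0$. The function $F_{v_0}$ does not change, because each $\psi_b$ is constant on $[0,1/2]$.

Moreover, adding any common letter to $x$ increases $\varphi$. The increment of $H$ is at least $16N$, and by (6) the other terms decrease by at most $4n$.

**Step 2: supporting linear functions.** Fix $x=(v,c)\ne0$, and let $S$ be the support of $c$. We find a vector $\ell$, vanishing on the common letters outside $S$, such that
$$\ell^\top x=\varphi(x),\qquad\ell^\top x'\le\varphi(x')\quad\text{for every count vector }x'=(v',c').\tag{10}$$
By the monotonicity just proved, it suffices to consider $c'$ supported on $S$. For $a\in S$, let
$$\eta_a=16N\big(\log(c_a/|x|)+2+\log N\big),$$
which is the partial derivative of $H$ at $x$. Gibbs' inequality gives $\eta^\top c'\le H(0,c')$.

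If $v=0$, take $\ell=\eta$ on $S$, add $6N^2$ at one largest coordinate of $c$, and give each rare letter the weight $-\Lambda$. Then (10) holds for $v'=0$. It holds for $v'\ne0$ once $\Lambda$ is large.

Now let $v=jv_0\ne0$. On the set $\{y\in\mathbb R_+^S:|y|\le N-k\}$, consider
$$f(y)=H(v_0,y)+F_{v_0}(y).$$
By the Cauchy–Schwarz inequality, the second derivative of $H(v_0,\cdot)$ in direction $\xi$ is
$$16N\Big(\sum_a\frac{\xi_a^2}{y_a}-\frac{(\sum_a\xi_a)^2}{k+|y|}\Big)\ \ge\ \frac{16Nk}{k+|y|}\sum_a\frac{\xi_a^2}{y_a}\ \ge\ 16\nu(v_0)\sum_a\frac{\xi_a^2}{y_a}.$$
Together with (6), this shows that $f$ is a maximum of convex functions. If $b$ attains the maximum in (7) at $y=c/j$, then
$$g_a=\eta_a+\nu(v_0)\psi'_{b_a}(y_a)$$
defines a subgradient of $f$ at $y$. Put $\beta=f(y)-g^\top y$. Take $\ell=g$ on $S$, and $\ell_a=\beta/k+\Lambda v_a/\|v\|_2$ on the rare letters. There are three cases.

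- If $v'=j'v_0$ with $j'\ge1$, then $j'\beta+g^\top c'\le j'f(c'/j')$, with equality at $x'=x$. This gives (10).
- If $v'=0$, then (6) gives
$$g^\top c'\le H(0,c')+n\|c'\|_\infty\sum_{a\in S}(2y_a+4)\le\varphi(0,c').$$
- Otherwise $v^\top v'/\|v\|_2<\|v'\|_2$, so (10) holds once $\Lambda$ is large.

Up to relabeling the common letters, there are finitely many pairs $(x,x')$. Hence one $\Lambda$ works for all of them, and the vectors $\ell$ can be chosen uniformly bounded.

**Step 3: the experts.** Keep the rare letters and $B\ge N$ common letters, and let $\lambda$ be the uniform distribution on this alphabet. Fix $\gamma>0$. For each nonzero count vector on the alphabet, include the expert whose density is proportional to $e^{\gamma\ell_a}$.

Each $\ell$ has at most $n+N$ nonzero entries, so all normalizing constants tend uniformly to one as $B\to\infty$. By (10), $\log M\to\gamma\varphi$ uniformly on sequences of length at most $N$. The common letters absent from such a sequence have measure tending to one. Therefore $z$ converges uniformly to $\gamma$ times (9) on sequences of length less than $N$. Similarly, the sequences of $n$ distinct common letters have measure tending to one, so
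$$R_n\to\gamma\sum_{t<n}\zeta_t=\gamma\big(16Nn(2+\log C)+6N^2\big)\le38\gamma C^2n^2.$$

Let $\nu_t$ be the value of $\nu$ after $t$ outcomes. Since $\tau(0)=\tau(N)=0$, summation by parts gives
$$\lim_{B\to\infty}r_N=\gamma\sum_{t<N}\zeta_t-\gamma\sum_{t=1}^N\tau(t)(\nu_t-\nu_{t-1}).$$
Here $|\nu_t-\nu_{t-1}|\le1$ and $\sum_t\tau(t)=L^2$. Thus $\limsup_B\varepsilon_N\le2\gamma L^2$. On a sequence of $n$ distinct rare letters, we have $\nu_t=t$, so
$$r_n-R_n\to\gamma\sum_{t=n-L}^{n-1}t\ge\frac{\gamma Ln}{2}.$$

Choose $\gamma=R/(40C^2n^2)$ and $L=\lfloor\sqrt{\varepsilon/(3\gamma)}\rfloor$. The assumption $R\ge54C^2\varepsilon$ gives $L\le n/2$. As $n\to\infty$, we have $L\to\infty$ and
$$\frac{\gamma Ln}{2}\to\frac{\sqrt{\varepsilon R}}{2\sqrt{120}\,C}>\frac{\sqrt{\varepsilon R}}{25C}.$$
Also $38\gamma C^2n^2<R$ and $2\gamma L^2<\varepsilon$. Taking $n$ large and then $B$ large proves the theorem. ∎

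### Proof of Theorem 3.4

Write $\varepsilon=\varepsilon_\infty$ and $\rho_n=r_n-\frac d2\log\frac n{2\pi}$. By Theorem 3.1, all infinite sequences $\omega,\omega'$ satisfy
$$\frac1N\sum_{n=1}^N|\rho_n(\omega)-\rho_n(\omega')|\le\varepsilon\quad\text{for every }N.\tag{11}$$
We show that the limit of $e^{-\rho_n}$ is the density of SNML with respect to the unnormalized Jeffreys mixture. Then (11) bounds the oscillation of the log density.

We use two standard facts. First, in a regular family of Lebesgue densities, $\nabla A$ is a diffeomorphism from $\Theta$ onto the interior of the convex support [Barndorff-Nielsen, 1978, chap. 9]. Second, let $P,Q$ be finite measures on infinite sequences with positive finite-dimensional densities $P_n,Q_n$. Then $P_n/Q_n$ converges $Q$-almost everywhere to the density of the absolutely continuous part of $P$, and it tends to infinity almost everywhere under the singular part [Durrett, 2019, sec. 4.3].

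**Step 1: the absolutely continuous part.** Fix a finite sequence $x$, and let $P$ be the SNML law of its continuation $y$. For $K\subseteq\Theta$, put
$$Q^K=\int_Kp_\theta(x)P_\theta^{\infty}\,\pi(d\theta),\qquad Q=Q^\Theta,$$
where $P_\theta^\infty$ is the i.i.d. law of the expert $\theta$.

Let $\hat\theta_n$ be the maximum likelihood estimate for $sxy^n$. It exists for almost every $y^n$. Indeed, if $sx$ is nonempty, its maximal likelihood is finite, so its mean lies in the closed convex support. Almost every $y_i$ lies in the interior of that set.

Write $n'$ for the length of $sxy^n$ and $D$ for Kullback–Leibler divergence. Then
$$w(\theta)p_\theta(xy^n)=M(xy^n)\,e^{-n'D(\hat\theta_n\|\theta)}.$$
For compact $K$, Laplace's method [see Grünwald, 2007, chap. 8] gives
$$\frac{p(x)P_n(y^n)}{Q^K_n(y^n)}=\exp\big(-\rho_{n+|x|}(xy)+o(1)\big),\tag{12}$$
uniformly when $\hat\theta_n$ lies in a compact subset of the interior of $K$. Here $|x|$ is the length of $x$.

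By the strong law of large numbers, $Q^K$ is the restriction of $Q$ to the event $\lim\hat\theta_n\in K$. Let $K$ run through a compact exhaustion of $\Theta$. The second standard fact and (12) show that $\rho(xy)=\lim_n\rho_n(xy)$ exists in $(-\infty,\infty]$ for $Q$-almost every $y$, and that
$$p(x)P=e^{-\rho(xy)}Q+p(x)P_{\rm sing},\tag{13}$$
where $P_{\rm sing}$ is singular with respect to $Q$.

Apply this with $x$ empty to choose a reference sequence $\omega$. We require that $\rho_n(\omega)$ be bounded below and that the sample means of $\omega$ converge to $\nabla A(\theta_0)$ for some $\theta_0\in\Theta$.

Now return to general $x$, and let $K'\subset\Theta$ be compact. For $P_{\rm sing}$-almost every $y$, equation (12) shows that $\rho_{n+|x|}(xy)\to-\infty$ along the times at which $\hat\theta_n\in K'$, if there are infinitely many. Comparison with $\omega$ in (11) shows that these times have density zero. Hence
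$$P_{\rm sing}(\mathcal X^\infty)\le\liminf_N\frac1N\sum_{n=1}^NP(\hat\theta_n\notin K').\tag{14}$$

**Step 2: the regret is uniformly sublinear.** Let $\theta'_n$ be the maximum likelihood estimate for $\omega^n$ alone. Then
$$\frac{M(\omega^nu)}{M(\omega^n)}\le\frac{M(u)}{w(\theta'_n)}.$$
Here $M(u)$ is integrable in the single outcome $u$, and $w(\theta'_n)\to w(\theta_0)>0$. The left side equals $\sup_\theta p_\theta(u)e^{-n'D(\hat\theta_n\|\theta)}$, with $\hat\theta_n$ and $n'$ computed from $s\omega^n$. It converges to $p_{\theta_0}(u)$ whenever $\sup_\theta p_\theta(u)<\infty$, which holds for almost every $u$.

Dominated convergence gives $z(\omega^n)\to0$, so $r_n(\omega)=o(n)$. Averaging over the times $n,\dots,2n$ and using (4), we obtain
$$\sup_{\omega'}r_n(\omega')\le r_{2n}(\omega)+2\varepsilon=o(n).\tag{15}$$

**Step 3: the singular part vanishes.** Let $k=d+1$, and let $\delta_n$ be the regret accumulated on $y_{n+1},\dots,y_{n+k}$. By (1), the conditional density of these outcomes under $P$ is at least $e^{-\delta_n}$ times their density under $P_{\hat\theta_n}^k$. The divergence of their conditional law from $P_{\hat\theta_n}^k$ is therefore at most $\mathbb E_P[\delta_n\mid y^n]$. By (15), $\frac1N\sum_{n\le N}\delta_n\to0$ uniformly.

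Fix $\alpha>0$. Since $P$ has Lebesgue densities, there is a compact set $G$ of affinely independent $k$-tuples with $P(y^k\notin G)\le\alpha e^{-\varepsilon}$. Permuting coordinates gives
$$P\big((y_{n+1},\dots,y_{n+k})\notin G\big)\le\alpha\quad\text{for all }n.$$
Pinsker's inequality now yields
$$\limsup_N\frac1N\sum_{n=1}^N\mathbb E_P\big[1-P^k_{\hat\theta_n}(G)\big]\le\alpha.\tag{16}$$

We claim that $K'=\{\theta:P_\theta^k(G)\ge1/2\}$ is a compact subset of $\Theta$. It is relatively closed, so it suffices to exclude escape to the boundary or to infinity. Let $V$ be a ball containing all entries of all tuples in $G$.

- If $\theta_i$ tends to a boundary point of $\Theta$, then $A(\theta_i)\to\infty$, because $A$ is lower semicontinuous and $\Theta$ is open. Thus $P_{\theta_i}(V)\to0$.
- If $\|\theta_i\|\to\infty$ and $\theta_i/\|\theta_i\|\to v$, then $P_{\theta_i}(\cdot\mid V)$ concentrates near the hyperplane on which $v^\top u$ equals its essential supremum over $V\cap\mathcal X$. By compactness, no tuple of $G$ lies in a sufficiently thin slab around that hyperplane.

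In both cases $P^k_{\theta_i}(G)\to0$, which proves the claim. By (16) and Markov's inequality, the right side of (14) is at most $2\alpha$. Since $\alpha$ is arbitrary, $P_{\rm sing}=0$.

**Step 4: conclusion.** Equation (13) now gives, for every finite $x$,
$$p(x)=\int e^{-\rho(xy)}\,Q(dy),\qquad Q(\mathcal X^\infty)=\int p_\theta(x)\,\pi(d\theta).$$
Since $p(\emptyset)=1$, some sequence has a finite limit $\rho$. By (11), every limit of $\rho_n$ that exists along a sequence is then finite. All these limits lie in $[\rho_-,\rho_-+\varepsilon]$, where $\rho_-$ is their infimum. Therefore
$$e^{-\rho_--\varepsilon}\int p_\theta(x)\,\pi(d\theta)\ \le\ p(x)\ \le\ e^{-\rho_-}\int p_\theta(x)\,\pi(d\theta).$$
The empty sequence shows that $\pi$ is finite, and the bounds for all $x$ give $\Delta(p_J)\le\varepsilon$. Together with (3), this proves (a).

For (b), fix $\delta>0$ and a sequence $\omega'$ on which $\rho_n$ converges. Average over the times $n\le t\le(1+\delta)n$, and use (4), the monotonicity of regret, and $\log(t/n)\le(t-n)/n$. This gives
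$$\limsup_n\sup_x\rho_n(x)\le\rho(\omega')+\frac{d\delta}{4}+\frac{1+\delta}{\delta}\,\varepsilon.$$
The infimum of the right side over $\omega'$ and $\delta$ is $\rho_-+\varepsilon+\sqrt{d\varepsilon}$. On the other hand, $\rho_n$ converges almost surely under SNML to a limit that is at least $\rho_-$. By (2) and Fatou's lemma,
$$\liminf_n\Big(R_n-\frac d2\log\frac n{2\pi}\Big)\ge\rho_-.$$
Subtracting proves (b). ∎
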